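\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{fullpage,amsmath,amssymb,amsthm,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\N}{\mathbb{N}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\RR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ve}[1]{\mathbf{#1}}
\newcommand{\ves}{\ve{s}}
\newcommand{\one}{\ve{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\mar}{mar}
\DeclareMathOperator{\cl}{cl}
\newcommand{\heading}[1]{\smallskip\textit{#1.}}

\title{Dodgson's and Young's Rules Are Universal\\ for Presburger Winning Conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Dodgson's rule and Young's rule elect the candidates closest to being a Condorcet winner. Knop, Kouteck\'y and Mnich [AAMAS 2018] showed that, for a fixed set of candidates, both rules are definable in Presburger arithmetic. We prove a converse. Every anonymous Presburger-definable rule on a fixed set of candidates becomes Dodgson's rule, or Young's rule, after we add candidates who never win and replace each voter by a block of voters that depends only on her ballot. The weak variants of the two rules, in which head-to-head ties suffice, yield exactly the definable rules that satisfy a continuity axiom.

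This lets us determine how badly the two rules fail homogeneity. Replicate an electorate $k=1,2,\dots$ times and record the winners. Under the standard rules, every ultimately periodic sequence of winner sets occurs, with a number of additional candidates logarithmic in the sum of its preperiod and period. With at most $m$ candidates and any number of voters, the longest preperiod is $2^{\Theta(m\log m)}$ and the longest period is $2^{\Theta(m^2\log m)}$. Deciding whether the sequence of a given election is constant is $\Pi_2^p$-complete.
\end{abstract}

\section{Introduction}
An anonymous voting rule sees an election only through a vector that counts the voters of each type. Knop, Kouteck\'y and Mnich~\cite{KKM18} call this vector a \emph{society}. They measure a rule by the formulas of Presburger arithmetic (PA) that describe the societies in which a given candidate wins.

For the rules of Borda and Condorcet, a conjunction of linear inequalities is enough. The main examples in~\cite{KKM18} that use more are \emph{Dodgson's rule} and \emph{Young's rule}. These elect the candidates who can be made a Condorcet winner by the fewest swaps of adjacent candidates and by the fewest voter deletions, respectively. Knop et al.\ describe both rules with two blocks of quantifiers, and deduce fixed-parameter algorithms for \textsc{Swap Bribery} with uniform costs. Kouteck\'y and Talmon~\cite{KT21} later extended the algorithmic side to arbitrary quantifier depth.

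\subsection{The challenge}
PA can say many things that no voting rule is meant to say, for instance that the number of voters is $3$ modulo $7$, or that exactly $1000$ of them cast a certain ballot. We therefore ask:
\begin{quote}
\emph{Which Presburger winning conditions actually occur inside Dodgson's and Young's rules?}
\end{quote}
One might expect very few. The two rules have no parameters to tune, and each voter contributes only $\pm1$ to each head-to-head contest. Moreover, the Dodgson score differs from the optimum of a linear program by an amount that depends only on the number of candidates~\cite{McC10}.

The known evidence of arithmetic behavior is the failure of \emph{homogeneity}: replicating every voter equally often can change the winner~\cite{Fis77,Bra09}. That evidence consists of individual examples. It does not tell us which patterns of winners are possible, or how late a change can occur.

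\subsection{Our contributions}
An \emph{outcome function} $F$ assigns a non-empty set of winners from a finite set $A$ to each society $\ves=(s_1,\dots,s_\tau)$. Every anonymous voting rule on $A$ is an example. A rule $\RR$ \emph{simulates} $F$ if there are profiles $V_1,\dots,V_\tau$ over a superset of $A$ such that the $\RR$-winners of $s_1V_1+\dots+s_\tau V_\tau$ are exactly $F(\ves)$, for every society $\ves$. Thus each person of type $i$ sends a fixed \emph{delegation} $V_i$ to the election, and nobody else votes.

\begin{theorem}[informal]\label{thm:main}
Dodgson's rule and Young's rule each simulate exactly the outcome functions definable in PA. If the function is described without quantifiers by $\gamma$ linear inequalities and congruences, with constants and moduli bounded by $\beta$, then $O(\gamma\log\beta)$ additional candidates suffice.
\end{theorem}

This bound does not depend on the number of types, on the coefficients, or on the size of the Boolean combination.

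Both rules also have a \emph{weak} variant, in which a candidate only needs to beat or tie every opponent. The difference matters here, and we can say exactly how.

\begin{theorem}[informal]\label{thm:weak}
The weak Dodgson rule and the weak Young rule each simulate exactly those PA-definable outcome functions that satisfy a continuity axiom.
\end{theorem}

\heading{From societies to replicated electorates}
The case $\tau=1$ is the question of homogeneity. The \emph{winner sequence} of an election $(C,V)$ lists the winner sets $W(k)$ of $(C,kV)$ for $k\ge1$. Its \emph{period} is the least $p\geq 1$ such that $W(k+p)=W(k)$ for all large $k$. Its \emph{preperiod} is the least $k_0\geq 0$ such that this holds for all $k>k_0$.

\begin{theorem}\label{thm:seq}
Under Dodgson's rule and under Young's rule, the winner sequences are exactly the ultimately periodic sequences of non-empty subsets of a finite set $A$. If preperiod and period sum to $N\ge2$, then $|A|+O(\log N)$ candidates suffice, and for fixed $A$ at least $\Omega(\log N/\log\log N)$ are needed. Under Young's rule, almost all of the $2^N$ sequences with values $\{a\},\{b\}$ and $W(k+N)=W(k)$ need $(1-o(1))\log_2N$ candidates.
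\end{theorem}

\begin{theorem}\label{thm:sharp}
Consider Dodgson's rule, Young's rule, or one of their weak variants. Among all elections with at most $m$ candidates, the largest preperiod is $2^{\Theta(m\log m)}$ and the largest period is $2^{\Theta(m^2\log m)}$.
\end{theorem}

\begin{theorem}\label{thm:pi2}
For Dodgson's rule and for Young's rule, it is $\Pi_2^p$-complete to decide whether the winner sequence of a given election is constant.
\end{theorem}

\subsection{Interpretation of results}
Theorem~\ref{thm:main} shows that PA is exactly the right language for the two rules. Any class of winning conditions that contains one of them and is closed under linear substitutions contains all of PA. For example, Dodgson's rule simulates Kemeny's rule, the rule that elects the Borda losers, and the rule that decides by the parity of the turnout. The general problem \textsc{Minimum Move} of~\cite{KKM18}, with any PA winning condition, is a problem about moving single voters in a Dodgson or Young election (Corollary~\ref{cor:move}).

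We also obtain a lower bound on descriptive complexity. For large $m$, every quantifier-free description of either rule needs congruences, and every prime up to $m^{\Omega(m)}$ divides one of its moduli (Corollary~\ref{cor:moduli}).

These are worst-case statements. Our delegations are large, and the possible winners have nearly equal scores. There is thus no conflict with the fact that Dodgson's rule agrees with its linear relaxation on most large electorates~\cite{McC10}.

\subsection{Related work}
Fishburn~\cite{Fis77} showed that neither rule is homogeneous, and Brandt~\cite{Bra09} collected small examples of the defects of Dodgson's rule. Other work repairs homogeneity, either by passing to limit scores~\cite{You77,Fis77,RSV03,McC10} or by approximation~\cite{CKKP14}. We know of no earlier characterization of what the two rules can express. In spirit, our results belong with the realization theorems of McGarvey~\cite{McG53} for majority relations and of Saari~\cite{Saa89} for scoring rules.

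We use several known ideas. Pairs of almost opposite votes are due to McGarvey. Dummy candidates that make swaps costly go back to Bartholdi et al.~\cite{BTT89}, and Hemaspaandra et al.~\cite{HHR97} showed how to add Dodgson scores and merge elections. Our auxiliary candidates for Young's rule, and their cyclic arrangement, are modeled on the reduction of Rothe et al.~\cite{RSV03}. These reductions build one election per instance, whereas we need fixed profiles that work in all their linear combinations.

Blair and Jeroslow~\cite{BJ82} showed that value functions of general integer programs are built from linear functions by non-negative combinations, maxima and rounding up. We need such operations for $0/1$ covering programs with unit costs and few rows. Eventual periodicity in integer programming goes back to Gomory~\cite{Gom65}, and our upper bounds rest on the proximity theorems of Cook et al.~\cite{CGST86}. That $\pm1$ systems of order $n$ can force numbers of size $n^{\Omega(n)}$ is known from Alon and V\~u~\cite{AV97}.

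\section{Preliminaries}
We write $\one_S$ for the indicator vector of a set $S$, and $\one_j$ for $\one_{\{j\}}$. Further, $x_+=\max(x,0)$, and $[\varphi]\in\{0,1\}$ is the truth value of $\varphi$. Linear forms have integer coefficients and no constant term.

\heading{Elections}
A \emph{vote} is a total order on the candidate set $C$, and a \emph{profile} is a multiset of votes. The \emph{margin} $\mar(c,c')$ is the number of votes with $c\succ c'$ minus the number with $c'\succ c$.

\heading{Voting rules}
Let $\eps=1$ for the standard rules and $\eps=0$ for the weak variants. The \emph{Dodgson score} of $c$ is the least number of swaps of adjacent candidates after which $\mar(c,c')\ge\eps$ for all $c'\ne c$. The \emph{Young score} is the least number of vote deletions that achieve this, or $\infty$ if it cannot be achieved. The candidates of least score win. Unless we say ``weak'', we mean $\eps=1$, as in~\cite{KKM18}.

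\heading{Scores as integer programs}
For the Dodgson score it suffices to move $c$ upwards. Indeed, if $c$ overtakes a candidate $h$ positions above it, then at least $h$ pairs of that vote are inverted. So every voter has at most $m=|C|$ \emph{options}, namely to raise $c$ by $h$ positions at cost $h$. For the Young score the two options are to stay, at cost $0$, or to be deleted, at cost $1$.

Let the vector $\ve n$ count the votes of each kind. Following~\cite{BTT89}, the score of $c$ is
\begin{equation}\label{eq:ip}
\min\{\boldsymbol\omega\cdot\ve z \mid E\ve z=(\ve n,\eps\one),\ \ve z\in\N^\nu\}.
\end{equation}
There is one variable for each kind of vote and each option, and one slack variable for each opponent. The \emph{vote rows} say that every voter takes one option. The $m-1$ \emph{margin rows} have entries in $\{0,\pm1\}$ and say that the resulting margin, minus the slack, equals $\eps$. For $\eps=0$ the program is always feasible: raise $c$ to the top everywhere, or delete everybody.

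\heading{Presburger arithmetic}
A subset of $\N^\tau$ is \emph{definable} if it is described by a first-order formula over $(\Z,+,\le,0,1)$. An \emph{atom} is an inequality $u(\ves)\le b$ or a congruence $u(\ves)\equiv b\pmod q$ with $q\geq2$ and $0\le b<q$, where $u$ is a linear form. Every definable set is a Boolean combination of atoms~\cite{Pre29}. It is also a finite union of \emph{linear sets} $\ve t+\N\ve p_1+\dots+\N\ve p_\ell$ with $\ve t,\ve p_i\in\N^\tau$~\cite{GS66}.

\section{Simulations and Covering Programs}
A \emph{society} is a non-zero vector $\ves\in\N^\tau$. Its size is $|\ves|=\sum_is_i$.

\begin{definition}
An \emph{outcome function} $F$ maps societies to non-empty subsets of a finite set $A$ of \emph{contenders}. It is \emph{definable} if $\{\ves\mid a\in F(\ves)\}$ is definable for every $a\in A$. A rule $\RR$ \emph{simulates} $F$ if there are a candidate set $C\supseteq A$ and non-empty profiles $V_1,\dots,V_\tau$ over $C$ such that $\RR(C,\sum_is_iV_i)=F(\ves)$ for all societies $\ves$.
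\end{definition}

By~\eqref{eq:ip}, ``the score of $c$ is at most $d$'' is definable in $\ve n$ and $d$. Candidate $c$ wins if and only if, for all $d$, this holds for $c$ whenever it holds for some candidate. Since $\ve n$ is linear in $\ves$, \emph{every function simulated by one of our four rules is definable}. This is the direction observed in~\cite{KKM18}.

\subsection{Covering Programs}
\begin{definition}
A \emph{covering program} consists of a finite set $J$ of \emph{elements}, a family $\cS$ of subsets of $J$ with union $J$, a matrix $B\in\N^{J\times\tau}$, and an \emph{offset} $\ve e\in\{0,1\}^J$. Its \emph{demand} at $\ves$ is $\ve d=B\ves+\ve e$. Its \emph{value} at $\ves$ is the least number of sets from $\cS$, with repetitions, that cover each element $j$ at least $d_j$ times.

The \emph{size} of the program is $|J|$. The program is \emph{pure} if $\ve e=\ve 0$. It is \emph{narrow} if any two entries in the same row of $B$ differ by at most one.
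\end{definition}

Closing $\cS$ under subsets does not change the value. A single element yields the constant $1$, or any linear form with non-negative coefficients. Suppose two programs on disjoint sets of elements have values $f$ and $g$. The union of their families has value $f+g$. The family of all sets $S\cup S'$, with one part from each program, has value $\max(f,g)$. Both operations preserve purity and narrowness.

\subsection{Modeling Covering Programs as Elections}
\begin{lemma}\label{lem:embed}
Let $f_a$, for $a\in A$, be the values of covering programs of size at most $r$, where $r\ge1$. Let $F(\ves)$ be the set of those $a$ that minimize $f_a(\ves)$.
\begin{enumerate}
\item Dodgson's rule and Young's rule simulate $F$ with $|A|+O(r)$ candidates.
\item If all the programs are pure, then so do the weak variants.
\item If the programs are narrow and share their elements and their matrix, then the delegations can be chosen of the form $V_i=Q+\{v_i\}$, with a common profile $Q$ and single votes $v_i$.
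\end{enumerate}
\end{lemma}

\begin{proof}
\heading{Normalization}
Add elements of demand zero so that all programs have the same $r$ elements.

If $\eps=1$, we make all offsets equal to $1$. For each element $j$, add an element $j^\circ$ of demand $1$. Add the set $\{j^\circ,j\}$ if $e_j=0$ and the set $\{j^\circ\}$ if $e_j=1$, and then put $e_j=1$. Every cover contains a set with $j^\circ$, and further copies of that set are no better than $\{j\}$. So each value increases by exactly $r$.

Next we equalize the total demands. Let $B^a$ be the matrix of contender $a$, and let $t_a(\ves)=\one\cdot B^a\ves$. Let $\lambda$ bound the coefficients of all $t_a$, and fix $a_0\in A$. Add two elements, which together form one new set, with demands
\[
2\lambda|\ves|+\eps\qquad\text{and}\qquad \lambda|\ves|+t_{a_0}(\ves)-t_a(\ves)+\eps .
\]
The second demand is at most the first, so each value increases by $2\lambda|\ves|+\eps$.

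These steps preserve $F$ and the hypothesis of part~3. We may now assume that all programs have the same set $J$ of elements, with $3\le|J|\le2r+2$, and that their demands are $\ve d^a=B^a\ves+\eps\one$. The total demand $\one\cdot\ve d^a$ does not depend on $a$. We close each family $\cS_a$ under subsets. Fix $K\geq1$ with $\one\cdot\ve d^a\le K|\ves|$ for all societies. Then also $f_a(\ves)\le K|\ves|$.

\heading{The core}
We first build delegations over $A\cup J$. They consist of pairs, each with a \emph{left} and a \emph{right} vote. A set inside a vote is listed in a fixed order, and a bar reverses the order. For $a\in A$ and $S\in\cS_a$, let
\[
X(a,S):\ A\setminus\{a\}\succ S\succ a\succ J\setminus S,
\qquad
Y(a,S):\ J\setminus S\succ a\succ S\succ\overline{A\setminus\{a\}}.
\]
Fix a non-empty list of at most $|A|^2$ orders of $A$ such that, for all $a'\ne a$, one of them has $a'$ directly above $a$. Let $L$ be a large integer, chosen at the end. Delegation $V_i$ contains:
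\begin{itemize}
\item $K$ copies of the pair $(X(a,S),Y(a,S))$, for all $a\in A$ and $S\in\cS_a$;
\item $B^a_{ji}$ copies of the pair $(X(a,\{j\}),Y(a,\emptyset))$, for all $a\in A$ and $j\in J$;
\item $3L$ copies of the \emph{ballast} pair $(\pi\succ\rho,\ \rho\succ\overline\pi)$, for each order $\pi$ in the list and each cyclic shift $\rho$ of the order on $J$.
\end{itemize}
Pairs of the first and third kind contribute nothing to any margin that involves a contender. Among these margins, a pair of the second kind changes only $\mar(j,a)$, by $+2$. Hence, in $\sum_is_iV_i$,
\begin{equation}\label{eq:margins}
\mar(j,a)=2(d^a_j-\eps),\qquad \mar(a',a)=0\qquad(j\in J,\ a,a'\in A).
\end{equation}
Moreover:
\begin{equation}\label{eq:left}
\text{a left vote that ranks an element above $a$ is $X(a,S)$ for some $S\in\cS_a$.}
\end{equation}

For part~3, write $B_{ji}=b_j-[j\in T_i]$ with $b_j\in\N$ and $T_i\subseteq J$. Use $b_j$ copies of each pair of the second kind instead of $B_{ji}$. Then add to $V_i$ the single pair $(A\succ J,\ J\setminus T_i\succ\overline A\succ T_i)$. Both \eqref{eq:margins} and~\eqref{eq:left} still hold, and the delegations differ only in this last vote.

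From now on we fix $\ves$ and $a$, and abbreviate $f=f_a(\ves)$ and $d_j=d^a_j$.

\heading{Young's rule}
Add three candidates $y_1,y_2,y_3$ at the top of every left vote and at the bottom of every right vote. In the ballast, use their three cyclic orders equally often. Note that $\mar(y_h,a)=0$. We claim that $a$ has score $2f-\eps$.

Delete the $f$ votes $X(a,S)$ that correspond to an optimal cover, and $f-\eps$ votes $Y(a,\emptyset)$. There are enough copies, since $f\le K|\ves|$. The margin over $a$ of every $y_h$ and every other contender becomes $-\eps$. If element $j$ is covered $x_j\ge d_j$ times, then its margin over $a$ becomes
\[
2(d_j-\eps)-(2x_j-f)-(f-\eps)\le-\eps .
\]
So the score is at most $2f-\eps$.

Conversely, suppose that deleting $t$ left votes and $t'$ right votes succeeds. The contest with $y_1$ gives $g:=t-t'-\eps\ge0$. Let $x_j$ be the number of deleted left votes with $j\succ a$. The contest with $j$ gives
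\[
2(d_j-\eps)-(2x_j-t)-t'\le-\eps,\qquad\text{that is,}\qquad x_j\ge d_j+g/2 .
\]
By~\eqref{eq:left}, the deleted left votes yield $t$ sets of $\cS_a$. They still cover the demand after any $\lceil g/2\rceil$ of them are dropped. Thus $t\ge f+g/2$, and $t+t'=2t-g-\eps\ge2f-\eps$.

\heading{Dodgson's rule}
Start again from the core, and add \emph{guards} $z$ and $z_j$ for $j\in J$. In every vote $X(a',S)$, put $z$ directly above $a'$. In every right vote, put each $z_j$ directly below $j$. In each vote, the guards not yet placed go to the bottom.

Contender $a$ beats $z$, since it is above $z$ in all right votes and in the left ballast votes. It beats $z_j$, since it is above $z_j$ in all left votes and in $Y(a,\{j\})$. We claim that $a$ has score
\[
f+\textstyle\sum_jd_j+\eps(|A|-1).
\]

Shrink the sets of an optimal cover until each $j$ is covered exactly $d_j$ times. For each of its sets $S$, raise $a$ past $z$ and $S$ in a separate copy of $X(a,S)$. If $\eps=1$, also swap $a$ with each other contender in a suitable left ballast vote. By~\eqref{eq:margins} this succeeds, at the claimed cost.

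Conversely, by~\eqref{eq:margins}, $a$ must overtake each $j$ at least $d_j$ times and each other contender at least $\eps$ times. If $a$ overtakes elements in a left vote, then by~\eqref{eq:left} they form a set of $\cS_a$, and $a$ also overtakes $z$. If $a$ overtakes $j$ in a right vote, then it also overtakes $z_j$, and $\{j\}\in\cS_a$. We obtain a cover with at most one set for each swap with a guard. So there are at least $f$ such swaps.

\heading{No other candidate wins}
Under both rules, the contenders are ranked by $f_a(\ves)$ and have scores at most $(2K+|A|)|\ves|$. Every non-contender $c$ is ranked below some fixed candidate $c'$ in at least two thirds of the ballast votes. For an element or for $y_h$, take its cyclic predecessor. For $z_j$ take $j$, and for $z$ take any element.

Let $L_0$ bound the number of non-ballast votes in a delegation. Then $\mar(c',c)\ge(L-L_0)|\ves|$, so $c$ has score at least $(L-L_0)|\ves|/2$. It suffices to take $L=L_0+4K+2|A|+1$.
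\end{proof}

The number of added candidates depends only on $r$ and the rule. The construction takes time polynomial in $\tau$, $|A|$, $r$, the largest matrix entry, and the sizes of the families after closing them under subsets.

\section{Simulating Presburger Arithmetic}
It remains to express PA by covering programs. We need a way to divide, and a way to look up the outcome in a table.

\heading{Division}
We divide by $M$ by packing items into bins of capacity $M$.

\begin{definition}
Let $M\ge2$. An \emph{$M$-scheme} is a finite set $J$ with integer weights $0\le w_j\le M$ and an element $o$ of weight $1$, subject to the following condition. Call a subset of $J$ \emph{full} if its weight is exactly $M$. The indicator vectors of the full sets generate the lattice $\{\ve v\in\Z^J\mid\ve w\cdot\ve v\equiv0\pmod M\}$.
\end{definition}

\begin{lemma}\label{lem:scheme}
\leavevmode
\begin{enumerate}
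\item For every $M\ge2$ there is an $M$-scheme with $O(\log M)$ elements, among them elements $p_h$ of weight $2^h$ for $0\le h\le\log_2M$.
\item If $n\ge2$ is a power of two and $1\le P<n^n$, then there is a $2n^2P$-scheme with $O(n)$ elements.
\end{enumerate}
\end{lemma}

\begin{proof}
Suppose we have elements with weights between $0$ and $M$, including $o$ and an element of weight $M$. Suppose we also have equations $\sum_{j\in S}j=\sum_{j\in S'}j$, each with $w(S)=w(S')\le M$, which in every abelian group imply $j=w_jo$ for all $j$. For each equation, add a \emph{filler} element $\phi$ of weight $M-w(S)$.

We claim that this gives an $M$-scheme. Work in $\Z^J$ modulo the lattice generated by the full sets. Both $S\cup\{\phi\}$ and $S'\cup\{\phi\}$ are full, so the equations hold there. Hence $j=w_jo$ for the original elements. The element of weight $M$ is a full set on its own, so $Mo=0$. Consequently $\phi=-w(S)o=w_\phi o$. Every vector $\ve v$ therefore equals $(\ve w\cdot\ve v)o$, which is zero when $M$ divides $\ve w\cdot\ve v$. This proves the claim.

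For part~1, take two elements $p_h,p'_h$ of each weight $2^h\le M$, with $o=p_0$, and one element of weight $M$. The equations are $p'_h=p_h$, $p_{h+1}=p_h+p'_h$, and the binary expansion of $M$.

For part~2, write $P=\sum_{i=1}^n\delta_in^{n-i}$ with $0\le\delta_i<n$. Put $\xi_1=0$ and $\xi_{i+1}=n\xi_i+\delta_i$, so that $\xi_{n+1}=P$. Let $H$ be a $\pm1$ matrix of order $n$ with $H^\top H=nI$, such as Sylvester's. Negate rows so that $\eta_h:=\sum_{i\le n}H_{hi}\xi_i\ge0$ for all $h$.

Take elements $o=o_1,\dots,o_n$ of weight $1$, elements $x_i$ of weight $\xi_i$, and elements $y_h$ of weight $\eta_h$. The equations are $o_h=o$ for $h\geq2$, $x_1=0$, and
\[
y_h=\sum_{i=1}^nH_{hi}x_i,\qquad
x_{i+1}=\sum_{h=1}^nH_{hi}y_h+o_1+\dots+o_{\delta_i}\qquad(1\le h,i\le n),
\]
with negative terms moved to the other side. The weights satisfy these equations, and each side has weight at most $n^2P+P+n\le2n^2P$. In any abelian group they imply $x_{i+1}=nx_i+\delta_io$, hence $x_i=\xi_io$ and $y_h=\eta_ho$. Finally, double $x_{n+1}$ a further $\log_2(2n^2)$ times, as in part~1.
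\end{proof}

\begin{lemma}\label{lem:divide}
Fix an $M$-scheme and a matrix $U\in\Z^{J\times\tau}$, and let $u(\ves)=\ve w\cdot U\ves$. There are $\kappa\in\N$ and $\ve g\in\N^J$ such that, for all societies $\ves$ and all $\ve e\in\{0,1,2\}^J$, the demand $|\ves|\ve g+U\ves+\ve e$ is non-negative, and the least number of sets of weight at most $M$ that cover it is
\[
\kappa|\ves|+\left\lceil\frac{u(\ves)+\ve w\cdot\ve e}{M}\right\rceil .
\]
\end{lemma}

\begin{proof}
Let $S_1,\dots,S_\ell$ be the full sets. They cover $J$, since their lattice has full rank. Put $\ve g=K\sum_h\one_{S_h}$ and $\kappa=K\ell$ for a large $K$. The demand is then non-negative, and its total weight gives the lower bound.

Let $\ve v=U\ves+\ve e$ and $t=\lceil\ve w\cdot\ve v/M\rceil$. Raise the demand of $o$ by $Mt-\ve w\cdot\ve v\ge0$. The demand becomes
\[
|\ves|\ve g+t\cdot M\one_o+\sum_jv_j(\one_j-w_j\one_o).
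\]
Write $M\one_o$ and each $\one_j-w_j\one_o$ as a fixed integer combination of full sets. Since $|t|$ and all $|v_j|$ are $O(|\ves|)$, each full set has coefficient $K|\ves|\pm O(|\ves|)$ in the new demand, with a constant independent of $K$. For large $K$ all coefficients are non-negative, so they describe a cover. By weight, it has exactly $\kappa|\ves|+t$ sets.
\end{proof}

Any linear form $u$ can be used in Lemma~\ref{lem:divide}: put its coefficients into row $o$ of $U$ and zeros elsewhere.

\heading{Tests}
The rounding in Lemma~\ref{lem:divide} leaves unused space in the bins. We read information about $\ves$ by asking what else fits into that space.

\begin{definition}
A \emph{test} is a covering program with a set $T$ of distinguished elements of demand zero, called \emph{tokens}. A set $Z\subseteq T$ is \emph{free} at $\ves$ if raising the demand of its tokens to $1$ leaves the value at $\ves$ unchanged. The test \emph{recognizes} a function $\chi$ on societies, with finitely many values, if for each value $\eta$ there is a set $Z_\eta\subseteq T$ that is free exactly at the societies with $\chi(\ves)=\eta$.
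\end{definition}

In the sum of two tests, a set of tokens is free if and only if both of its parts are free. So the sum of tests for $\chi$ and $\chi'$ recognizes the pair $(\chi,\chi')$.

Two programs with values $f$ and $g$ give a \emph{comparison test} with one token $t$. Its sets are $S\cup S'$ and $S\cup\{t\}$, where $S$ comes from the first program and $S'$ from the second. Its value is $\max(f,g)$ without the token and $\max(f,g+1)$ with it. Thus $\{t\}$ is free if and only if $f(\ves)>g(\ves)$.

The \emph{class} $\cl_M(x)$ of an integer $x$ consists of the residue $x\bmod M$ and the three truth values $[\lfloor x/M\rfloor\ge\theta]$ for $\theta=-1,0,1$. It determines whether $x\le b$ for every $|b|<M$, and it determines every congruence modulo a divisor of $M$.

\begin{lemma}\label{lem:class}
For every linear form $u$ and every $M\ge2$, some test of size $O(\log M)$ recognizes $\cl_M(u(\ves))$. If the coefficients of $u$ are at most $\alpha\in\N$ in absolute value and $M\ge2\alpha$, then the test can be chosen narrow.
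\end{lemma}

\begin{proof}
Write $u(\ves)=Mq+\rho$ with $0\le\rho<M$. We use the scheme of Lemma~\ref{lem:scheme}(1).

Take the program of Lemma~\ref{lem:divide} for $u$ with offset $\one_o$. Add a token of weight $2^h$ for each $p_h$, and allow all sets of weight at most $M$. If the tokens in $Z$ are demanded, the value is
\[
\kappa|\ves|+\lceil(u(\ves)+1+w(Z))/M\rceil .
\]
The lower bound follows by weight. For the upper bound, demand an extra copy of $p_h$ in place of each token, apply Lemma~\ref{lem:divide}, and substitute the tokens back. Hence $Z$ is free if and only if $w(Z)\le M-1-\rho$.

In the same construction for $-u$ with offset $\ve 0$, a set $Z'$ is free if and only if $w(Z')\le\rho$. For $0\le\eta<M$, choose $Z$ and $Z'$ of weights $M-1-\eta$ and $\eta$. Both are free exactly when $\rho=\eta$. So the sum of the two tests recognizes $\rho$.

Lemma~\ref{lem:divide} also gives a program with value $f=\kappa|\ves|+q+1$. For $\theta\in\{-1,0,1\}$, the function $g_\theta=\kappa|\ves|+\theta+1$ is the value of a program of size at most three. We have $q\ge\theta$ if and only if $f+1>g_\theta$, and $q<\theta$ if and only if $g_\theta>f$. So two comparison tests recognize $[q\ge\theta]$. The sum of all these tests recognizes the class.

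For narrowness, let $u_i$ be the $i$-th coefficient of $u$. Take as column $i$ of $U$ the vector $-\alpha\one_o+\one_{T_i}$, where $T_i$ is the set of elements $p_h$ in the binary expansion of $u_i+\alpha$. This is possible because $0\le u_i+\alpha\le M$. Do the same for $-u$. All other contributions to the matrices are constant along rows.
\end{proof}

\begin{lemma}\label{lem:table}
Suppose that a test of size $r$ and value $f$ recognizes $\chi$, and that $F(\ves)$ depends only on $\chi(\ves)$. Then for each $a\in A$ there is a covering program of size $r+2$ with value
\[
f(\ves)+1+[a\notin F(\ves)].
\]
These programs share their elements and their matrix, and they are narrow if the test is.
\end{lemma}

\begin{proof}
Give every token demand $1$. Add two elements $y,y'$ of demand $1$, and the set $\{y'\}$. For each value $\eta$ of $\chi$, add the \emph{table set} $\{y\}\cup(T\setminus Z_\eta)$. Include $y'$ in it if $a$ wins at the societies with $\chi(\ves)=\eta$.

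For the upper bound, take $f(\ves)$ sets of the test that cover its demand together with $Z_{\chi(\ves)}$. Add the table set of $\chi(\ves)$, and add $\{y'\}$ if $a\notin F(\ves)$.

Every cover has at least $f(\ves)$ sets of the test and at least one table set. Suppose it has no further set, and let $\eta$ be the index of its table set. Then $Z_\eta$ is free, so $\eta=\chi(\ves)$. The table set must also cover $y'$, so $a\in F(\ves)$.
\end{proof}

We can now state Theorem~\ref{thm:main} precisely and prove it.

\begin{theorem}[formal version of Theorem~\ref{thm:main}]\label{thm:main2}
Let $\RR$ be Dodgson's rule or Young's rule. Then $\RR$ simulates an outcome function $F$ if and only if $F$ is definable.

Suppose that the conditions $a\in F(\ves)$ are Boolean combinations of $\gamma\ge1$ atoms in total. Let $\beta\ge2$ bound their constants and moduli, and let $\alpha\ge1$ bound their coefficients, in absolute value. Then $|A|+O(\gamma\log\beta)$ candidates suffice. With $|A|+O(\gamma\log(\alpha\beta))$ candidates, the delegations can be chosen of the form $Q+\{v_i\}$.
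\end{theorem}

\begin{proof}
We have seen that simulated functions are definable. Conversely, let $F$ be described by atoms with linear forms $u_1,\dots,u_\gamma$. We may assume that $\alpha$ and $\beta$ are integers. Let $M_i$ be the modulus of the $i$-th atom if it is a congruence, and $\beta+1$ otherwise. Then $F(\ves)$ depends only on the classes $\cl_{M_i}(u_i(\ves))$.

By Lemma~\ref{lem:class}, a test of size $O(\gamma\log\beta)$ recognizes the tuple of these classes. Apply Lemma~\ref{lem:table}. As $F(\ves)$ is non-empty, it is exactly the set of contenders whose programs have least value. Lemma~\ref{lem:embed} now gives the simulation. For the last claim, multiply each $M_i$ by $2\alpha$ and use narrow tests.
\end{proof}

\subsection{Application: Minimum Move}
In \textsc{Minimum Move}~\cite{KKM18}, people are moved between types at least cost so that the resulting society satisfies a winning condition $\Psi$.

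\begin{corollary}\label{cor:move}
Let $\RR$ be Dodgson's rule or Young's rule, and let $\Psi$ be a definable winning condition. There are a candidate $c^\star$, a profile $Q$ and votes $v_1,\dots,v_\tau$ such that a society $\ves$ satisfies $\Psi$ if and only if $c^\star$ is an $\RR$-winner of $|\ves|Q+\sum_is_i\{v_i\}$.
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main2} to the function that elects $c^\star$ if $\Psi$ holds and a second contender otherwise.
\end{proof}

Moves preserve $|\ves|$. So any instance with condition $\Psi$ becomes, with the same move costs, an instance in which each person is one voter in an $\RR$-election whose other voters $|\ves|Q$ cannot be moved.

\subsection{The Weak Variants}
Call $F$ \emph{continuous} if, for every society $\ves$ and every $\ve t\in\N^\tau$,
\[
F(k!\,\ves+\ve t)\subseteq F(k!\,\ves)\qquad\text{for all sufficiently large }k.
\]
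Thus a small group cannot create a new winner against an overwhelming majority. This is a version of the classical continuity axiom~\cite{Smi73}. We use factorials because $F$ need not be homogeneous.

\begin{theorem}[formal version of Theorem~\ref{thm:weak}]
Let $\RR$ be the weak Dodgson rule or the weak Young rule. Then $\RR$ simulates an outcome function $F$ if and only if $F$ is definable and continuous.
\end{theorem}

\begin{proof}
\heading{Necessity}
Only continuity remains to be shown. Let $\sigma_c(\ves)$ be the score of $c$ in $\sum_is_iV_i$, and let $\mu_c(\ves)$ be the optimum of the linear relaxation of~\eqref{eq:ip}. Since $\eps=0$, the right-hand side is linear in $\ves$. For large $k$, scaling an optimal vertex by $k!$ makes it integral, so $\sigma_c(k!\,\ves)=k!\,\mu_c(\ves)$.

Adding solutions gives $\sigma_c(k!\,\ves+\ve t)\le k!\,\mu_c(\ves)+\sigma_c(\ve t)$. An optimal dual solution for $\ves$ gives $\sigma_c(k!\,\ves+\ve t)\ge k!\,\mu_c(\ves)-O(1)$. So for large $k$, every winner at $k!\,\ves+\ve t$ minimizes $\mu_c(\ves)$, and hence wins at $k!\,\ves$.

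\heading{Sufficiency}
Let $\cD$ be the set of differences of values of pure programs. It contains all linear forms $u$. By Lemma~\ref{lem:divide}, it contains $\lceil u/q\rceil$ and $u\bmod q=u+q\lceil-u/q\rceil$ for all $q\ge2$. It is closed under sums and differences. It is closed under maxima, and hence minima, because
\[
\max(f-g,f'-g')=\max(f+g',f'+g)-(g+g').
\]
It suffices to find non-negative functions $h_a\in\cD$ that vanish exactly where $a\in F(\ves)$. Indeed, write $h_a=f_a-f'_a$ and apply Lemma~\ref{lem:embed}(2) to the values $f_a+\sum_{b\ne a}f'_b$.

Describe $F$ by atoms. Let $M\ge2$ be a common multiple of their moduli that exceeds their constants in absolute value. Call a society \emph{round} if all its entries are divisible by $M$. The function
\[
\iota(\ves)=\max_i\big(\lceil s_i/M\rceil+\lceil-s_i/M\rceil\big)
\]
lies in $\cD$. It is $0$ on round societies and $1$ on all others, so it can stand in for the missing constant $1$.

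For every Boolean combination $\varphi$ of atoms we have $\iota\cdot[\varphi]\in\cD$. For the two kinds of atoms, this product equals
\[
\big(\iota-(u-b\iota)_+\big)_+\qquad\text{and}\qquad\big(\iota-|(u\bmod q)-b\iota|\big)_+ .
\]
Negation is subtraction from $\iota$, and conjunction is the minimum.

It remains to handle round societies. Let $u_1,\dots,u_\ell$ be the linear forms of the atoms together with the coordinates $s_1,\dots,s_\tau$. The \emph{pattern} of $\ves$ is the vector of signs of the $u_i(\ves)$. On round societies, $F$ depends only on the pattern. For $\pi\in\{-1,0,1\}^\ell$, put
\[
\delta_\pi(\ves)=\sum_{i:\,\pi_i\ge0}(-u_i(\ves))_++\sum_{i:\,\pi_i\le0}(u_i(\ves))_+ .
\]
This function is subadditive. It vanishes if and only if each $u_i(\ves)$ is zero or has sign $\pi_i$. In particular, $\delta_{\ve 0}$ is positive on societies. Let $g_a\in\cD$ be the minimum of $\delta_\pi$ over $\pi=\ve 0$ and over the patterns of all round societies at which $a$ wins.

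First, for round $\ves$ we have $g_a(\ves)=0$ if and only if $a\in F(\ves)$. The ``if'' part is immediate. For the converse, let $\delta_\pi(\ves)=0$, where $\pi$ is the pattern of a round society $\ve t$ with $a\in F(\ve t)$. Then $k!\,\ves+\ve t$ is round and has pattern $\pi$. So $a\in F(k!\,\ves+\ve t)\subseteq F(k!\,\ves)=F(\ves)$ for large $k$.

Second, $g_a$ is bounded by some integer $G$ on $\{\ves\mid a\in F(\ves)\}$. Write this set as a finite union of linear sets. Consider a point $\ve t+\ve p$ of one of them, where $\ve t$ is the base and $\ve p$ is a sum of periods. Let $\pi$ be the pattern of $\ve p$. If $\ve p\ne\ve 0$, then $a\in F(k!\,\ve p+\ve t)\subseteq F(k!\,\ve p)$ for large $k$, and $k!\,\ve p$ is round. So $\pi$ occurs in the minimum that defines $g_a$, as it also does if $\ve p=\ve 0$. Hence
\[
g_a(\ve t+\ve p)\le\delta_\pi(\ve t)+\delta_\pi(\ve p)\le\textstyle\sum_i|u_i(\ve t)|,
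\]
and there are only finitely many bases $\ve t$.

By these two facts, $h_a=(g_a-G\iota)_++\iota\cdot[a\notin F(\ves)]$ is as required.
\end{proof}

\section{One Type of People}
We begin with the behavior of a single score under replication. We use the following form of a result of Cook et al.

\begin{lemma}[{\cite[Theorems 1 and 5]{CGST86}}]\label{lem:prox}
Let $E$ be an integer matrix with $\nu$ columns and all subdeterminants at most $\Delta\geq1$ in absolute value. Let $\ve x$ minimize $\boldsymbol\omega\cdot\ve z$ over the real solutions of $E\ve z=\ve b$, $\ve z\ge\ve 0$. If $E\ve z=\ve b'$, $\ve z\ge\ve 0$ has an integer solution, then it has an optimal integer solution $\ve z$ with $\|\ve z-\ve x\|_\infty\le\nu\Delta(\|\ve b-\ve b'\|_\infty+1)$.
\end{lemma}

\begin{lemma}\label{lem:upper}
Under any of the four rules, the winner sequence of an election with $m$ candidates has preperiod $2^{O(m\log m)}$. Its period is at most $(2m)^{m\ell}$, where $\ell$ is the number of candidates who win for some $k$.
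\end{lemma}

\begin{proof}
Let $m\ge2$ and fix a candidate $c$. Its score $\sigma(k)$ in $kV$ is given by~\eqref{eq:ip} with right-hand side $k\ve b+\ve e$, where $\ve b=(\ve n,\ve 0)$ and $\ve e=(\ve 0,\eps\one)$. Here $\nu\le m\cdot m!+m$ and $\|\boldsymbol\omega\|_\infty\le m$.

All subdeterminants of $E$ are at most $\Delta=(2m)^m$ in absolute value. Indeed, the vote rows are $0/1$ vectors with disjoint supports. In a non-singular square submatrix, choose a column in the support of each vote row, subtract it from the other columns in that support, and expand along the row. What remains has order less than $m$ and entries between $-2$ and $2$.

Let $\ve x$ be an optimal vertex of the relaxation for $\ve b$, and let $\mu=\boldsymbol\omega\cdot\ve x$ be the \emph{slope} of $c$. By Cramer's rule, $D\ve x$ is integral for some positive integer $D\le\Delta$. Put $\rho=2\nu\Delta$. If $\sigma(k)$ is finite, Lemma~\ref{lem:prox} gives an optimal solution within distance $\rho$ of $k\ve x$. Therefore
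\begin{equation}\label{eq:gap}
\sigma(k)-k\mu=\min\{\boldsymbol\omega\cdot\ve v\mid E\ve v=\ve e,\ \|\ve v\|_\infty\le\rho,\ k\ve x+\ve v\in\N^\nu\},
\end{equation}
where the minimum of the empty set is $\infty$. When finite, this is at most $G=\nu m\rho$ in absolute value.

We claim that $\sigma(k+D)=\sigma(k)+D\mu$ for all $k\ge\Delta\rho$. Adding $D\ve x$ to a solution proves ``$\le$''. For ``$\ge$'', take an optimal solution $\ve z$ for $k+D$ within distance $\rho$ of $(k+D)\ve x$. If $x_j>0$, then $x_j\ge1/\Delta$, so $z_j-Dx_j\ge kx_j-\rho\ge0$. Hence $\ve z-D\ve x$ is a solution for $k$.

Since $E\ve z=\ve b$ has a solution in $\N^\nu$, finiteness of $\sigma(k)$ implies finiteness of $\sigma(k+1)$. Together with the claim, this shows that $\sigma$ is finite either for all $k\ge\Delta\rho$ or for none.

Distinct slopes differ by at least $\Delta^{-2}$. So for $k>2G\Delta^2=2^{O(m\log m)}$, every winner has the least slope among the candidates of finite score. Let $C'$ be the set of candidates who win for some such $k$. The winners at $k$ are those members of $C'$ that minimize $\sigma(k)-k\mu$. These are at most $\ell$ functions, each periodic in this range with period at most $\Delta$.
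\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:seq}]
By Lemma~\ref{lem:upper}, winner sequences are ultimately periodic and $N\le2^{O(|A|m\log m)}$. This gives the lower bound for fixed $A$.

Conversely, let $W$ be a sequence whose preperiod and period sum to $N$. Choose a multiple $M$ of the period with $N<M\le2N$. Then $W(k)$ depends only on $\cl_M(k)$. Lemmas~\ref{lem:class}, \ref{lem:table} and~\ref{lem:embed}, with $\tau=1$, realize $W$ with $|A|+O(\log N)$ candidates.

For the last claim we count the winner sequences of Young's rule. For the score of $c$, only the set of candidates above $c$ in each vote matters. So the proof of Lemma~\ref{lem:upper} applies with a fixed matrix $E$ that has $\nu\le2^m+m$ columns.

The function of $k$ in~\eqref{eq:gap} depends on $\ve x$ only through the fractional parts of the $x_j$ and the numbers $\min(x_j,\rho)$. Indeed, $kx_j+v_j\ge0$ is automatic when $x_j\ge\rho$. So there are at most $\Delta\cdot(\Delta(\Delta\rho+1))^\nu=2^{O(2^mm\log m)}$ such functions.

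The winner sequence is determined by these functions for all $m$ candidates, together with the pairwise differences of slopes, truncated to the interval from $-2G-1$ to $2G+1$. Each difference has denominator at most $\Delta^2$, and hence $2^{O(m\log m)}$ truncated values. In total there are $2^{O(2^mm^2\log m)}$ sequences with at most $m$ candidates. For $m\le\log_2N-4\log_2\log_2N$, this is $2^{o(N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
The upper bounds are Lemma~\ref{lem:upper}. For the lower bounds, let $n$ be a large power of two and let $1\le P<n^n$. Apply Lemma~\ref{lem:divide} to the scheme of Lemma~\ref{lem:scheme}(2), with the forms $\pm2n^2k$ and $n^2k$. We obtain pure programs of size $O(n)$ whose values are, up to a linear term,
\[
\lceil k/P\rceil,\qquad\lceil-k/P\rceil,\qquad\lceil k/(2P)\rceil .
\]
One more element per program gives any finite collection of programs the same linear term $\kappa k$.

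For the preperiod, take $P=n^n-1$ and two contenders with values $\kappa k+\lceil k/P\rceil$ and $\kappa k+\lceil k/(2P)\rceil$. They tie for $k\le P$, and the second one wins alone for $k>P$. So the preperiod is $P$.

For the period, choose $n$ distinct primes between $n^n/2$ and $n^n$, which exist by the prime number theorem. For each such prime $P$, take a contender $a_P$ with value
\[
\kappa k+\lceil k/P\rceil+\lceil-k/P\rceil=\kappa k+[P\nmid k].
\]
Add a reference contender with value $\kappa k$. Then $a_P$ wins if and only if $P$ divides $k$. The period is the product of the primes, which is at least $(n^n/2)^n$.

In both cases Lemma~\ref{lem:embed} uses $O(n)$ candidates, under each of the four rules. So we can take $n=\Omega(m)$.
\end{proof}

\subsection{Application: Descriptive Complexity}
\begin{corollary}\label{cor:moduli}
There is a constant $\zeta>0$ with the following property, for each of the four rules and all large $m$. Suppose a Boolean combination of atoms describes the vote counts of the $m$-candidate elections that a given candidate wins. Then every prime $P\le m^{\zeta m}$ divides the modulus of one of its congruences.
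\end{corollary}

\begin{proof}
Use the last construction with the single prime $P$, and add copies of the reference contender until there are exactly $m$ candidates. After renaming, the given candidate wins $kV$ if and only if $P$ divides $k$. Along the ray of the elections $kV$, every inequality is eventually constant. So $P$ divides the least common multiple of the moduli.
\end{proof}

The quantifier-free conditions of~\cite{KKM18} have no congruences. Thus, for large $m$, none of the four rules has such a description that is valid for all numbers of voters.

\subsection{Application: Testing Homogeneity}
Theorem~\ref{thm:pi2} concerns the following problem.
\begin{center}
\fbox{\begin{minipage}{.92\linewidth}
$\RR$-\textsc{Homogeneity}\\
\textbf{Input:} An election $(C,V)$, given as a list of votes.\\
\textbf{Decide:} Is $\RR(C,kV)=\RR(C,V)$ for all $k\ge1$?
\end{minipage}}
\end{center}

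\begin{proof}[Proof of Theorem~\ref{thm:pi2}]
\heading{Membership}
By Lemma~\ref{lem:upper}, if some $k$ is a counterexample, then so is one with $O(m^2\log m)$ bits. Restricted to the votes that occur in $V$, the programs~\eqref{eq:ip} for $kV$ have polynomial size. So the winners of $kV$ can be found in polynomial time with an $\mathsf{NP}$ oracle.

\heading{Hardness}
We reduce from the $\Pi_2^p$-complete problem of deciding $\forall\ve x\,\exists\ve y\,\varphi(\ve x,\ve y)$ for a CNF formula $\varphi$~\cite{Wra76}. We may assume that each $y_j$ occurs in at most three clauses, by replacing its occurrences with copies joined in a cycle of implications. We then add the negation of a new universal variable to every clause, so that $\varphi$ holds when all $x_i$ are false.

Let $P_i$ be the $i$-th prime. The number $k$ encodes the assignment $\ve x(k)$ in which $x_i$ is true if and only if $P_i$ divides $k$. Every assignment is encoded by some $k$. Lemmas~\ref{lem:scheme}(1) and~\ref{lem:divide} give programs of size $O(\log P_i)$ with values $g_i=\kappa_ik+[P_i\nmid k]$. For each occurrence of the literal $x_i$, take a separate comparison test for $\kappa_ik+1>g_i$. For each occurrence of $\neg x_i$, take one for $g_i>\kappa_ik$. In both cases the token is free exactly when the literal is true.

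Form the sum of these tests, and merge the tokens that belong to the same clause into one \emph{clause element}. For each $y_j$, add an element of demand $1$ and two sets containing it. One set also contains the clauses in which $y_j$ occurs, and the other those in which $\neg y_j$ occurs. Let $f_a$ be the value when all clause elements have demand $1$, and $f_b$ the value when they have demand $0$.

Then $f_b$ is the sum of the values of the tests plus the number of variables $y_j$, and $f_a\ge f_b$. A cover of size $f_b$ uses the minimum number of sets in every test and exactly one set for each $y_j$. Such a cover can include all clause elements if and only if $\varphi(\ve x(k),\cdot)$ is satisfiable. In the election of Lemma~\ref{lem:embed}, the winner set of $kV$ is therefore $\{a,b\}$ in that case and $\{b\}$ otherwise. For $k=1$ it is $\{a,b\}$. So the winner sequence is constant if and only if the sentence is true.

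\heading{Complexity}
Every set has $O(\log\max_iP_i)$ elements, and the families have polynomial size even after closing them under subsets. It remains to bound the constant $K$ of Lemma~\ref{lem:divide}. In the scheme of Lemma~\ref{lem:scheme}(1), each equation is a difference of two full sets. Let $c_h$ be the least $\ell_1$-norm of a representation of $\one_{p_h}-2^h\one_o$ by full sets. Then $c_0=0$ and $c_{h+1}\le2c_h+4$, so $c_h=O(2^h)$. Hence all representations used in Lemma~\ref{lem:divide} can be chosen with coefficients $O(M)$. For the forms $\pm k$, a fixed polynomial in $M=P_i$ therefore suffices for $K$. So Lemma~\ref{lem:embed} produces the list of votes in polynomial time.
\end{proof}

\section{Discussion}
Three questions remain open.

First, Theorem~\ref{thm:seq} determines the worst-case number of candidates for Young's rule up to a constant factor, but leaves a factor of $\log\log N$ for Dodgson's rule. A Dodgson score depends on the order of the candidates above $c$, and our construction makes little use of that order. Can it be used to store a table of length $N$ with $o(\log N)$ candidates?

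Second, we have economized on candidates and not on voters. What is the largest period when the number of voters is polynomial in $m$?

Third, the proof of Theorem~\ref{thm:pi2} uses elements of constant demand, which pure programs do not have. Its membership argument also covers the weak variants, but we have not proved hardness for them.

\begin{thebibliography}{CGST86}
\bibitem[AV97]{AV97} N.~Alon and V.~H. V\~u. Anti-Hadamard matrices, coin weighing, threshold gates, and indecomposable hypergraphs. \emph{J. Combin. Theory Ser. A}, 79:133--160, 1997.
\bibitem[BJ82]{BJ82} C.~E. Blair and R.~G. Jeroslow. The value function of an integer program. \emph{Math. Programming}, 23:237--273, 1982.
\bibitem[Bra09]{Bra09} F.~Brandt. Some remarks on Dodgson's voting rule. \emph{Math. Logic Quarterly}, 55:460--463, 2009.
\bibitem[BTT89]{BTT89} J.~Bartholdi III, C.~A. Tovey, and M.~A. Trick. Voting schemes for which it can be difficult to tell who won the election. \emph{Social Choice and Welfare}, 6:157--165, 1989.
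\bibitem[CGST86]{CGST86} W.~Cook, A.~M.~H. Gerards, A.~Schrijver, and \'E.~Tardos. Sensitivity theorems in integer linear programming. \emph{Math. Programming}, 34:251--264, 1986.
\bibitem[CKKP14]{CKKP14} I.~Caragiannis, C.~Kaklamanis, N.~Karanikolas, and A.~D. Procaccia. Socially desirable approximations for Dodgson's voting rule. \emph{ACM Trans. Algorithms}, 10(2), 2014.
\bibitem[Fis77]{Fis77} P.~C. Fishburn. Condorcet social choice functions. \emph{SIAM J. Appl. Math.}, 33:469--489, 1977.
\bibitem[Gom65]{Gom65} R.~E. Gomory. On the relation between integer and noninteger solutions to linear programs. \emph{Proc. Natl. Acad. Sci. USA}, 53:260--265, 1965.
\bibitem[GS66]{GS66} S.~Ginsburg and E.~H. Spanier. Semigroups, Presburger formulas, and languages. \emph{Pacific J. Math.}, 16:285--296, 1966.
\bibitem[HHR97]{HHR97} E.~Hemaspaandra, L.~A. Hemaspaandra, and J.~Rothe. Exact analysis of Dodgson elections: Lewis Carroll's 1876 voting system is complete for parallel access to NP. \emph{J. ACM}, 44:806--825, 1997.
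\bibitem[KKM18]{KKM18} D.~Knop, M.~Kouteck\'y, and M.~Mnich. A unifying framework for manipulation problems. In \emph{Proc. AAMAS 2018}, pages 256--264. arXiv:1801.09584.
\bibitem[KT21]{KT21} M.~Kouteck\'y and N.~Talmon. Multi-party campaigning. In \emph{Proc. AAAI 2021}. arXiv:2005.04455.
\bibitem[McC10]{McC10} J.~C. McCabe-Dansted. Dodgson's rule approximations and absurdity. arXiv:1008.1501, 2010.
\bibitem[McG53]{McG53} D.~C. McGarvey. A theorem on the construction of voting paradoxes. \emph{Econometrica}, 21:608--610, 1953.
\bibitem[Pre29]{Pre29} M.~Presburger. \"Uber die Vollst\"andigkeit eines gewissen Systems der Arithmetik ganzer Zahlen, in welchem die Addition als einzige Operation hervortritt. In \emph{Comptes Rendus du I Congr\`es des Math\'ematiciens des Pays Slaves}, pages 92--101, 1929.
\bibitem[RSV03]{RSV03} J.~Rothe, H.~Spakowski, and J.~Vogel. Exact complexity of the winner problem for Young elections. \emph{Theory Comput. Syst.}, 36:375--386, 2003.
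\bibitem[Saa89]{Saa89} D.~G. Saari. A dictionary for voting paradoxes. \emph{J. Econom. Theory}, 48:443--475, 1989.
\bibitem[Smi73]{Smi73} J.~H. Smith. Aggregation of preferences with variable electorate. \emph{Econometrica}, 41:1027--1041, 1973.
\bibitem[Wra76]{Wra76} C.~Wrathall. Complete sets and the polynomial-time hierarchy. \emph{Theoret. Comput. Sci.}, 3:23--33, 1976.
\bibitem[You77]{You77} H.~P. Young. Extending Condorcet's rule. \emph{J. Econom. Theory}, 16:335--353, 1977.
\end{thebibliography}

\end{document}
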